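# Limiting Periods of Supremum-Norm Event Triggers: A Logarithmic Design and a Matching Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event trigger that compares the time since the last update with a function of the supremum norm of the actuation error becomes periodic as the state converges. This paper asks how long the limiting period can be when stabilization must be global. We consider continuously differentiable loops, with constant parameters in a compact set, that are input-to-state stable with respect to the actuation error and have Hurwitz linearizations. Let $T^*$ be the first period at which periodic sampling fails to stabilize one of the linearizations. Every period below $T^*$ is attained by an explicit trigger that keeps no memory across events and tolerates any prescribed bound on the multiplicative error in the measured norm. In one example $T^*=\infty$, although all designs that tolerate early updates have limiting periods below a fixed constant. Conversely, suppose the family contains the critical linear loop and a loop that escapes under a held input by time $T^*$. Then no trigger of this form exceeds $T^*$, even if longer periods are locally stabilizing, provided that the critical eigenvalue is real or the measurement tolerance is at least an explicit constant. An example shows that, without this proviso, a linear loop can be carried across a window of destabilizing periods.

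## I. Introduction

A digital controller holds its output between updates, and every update consumes processor time or bandwidth. In the emulation approach the feedback is designed in continuous time and the update times are chosen afterwards. Explicit admissible sampling periods for nonlinear systems are derived in [5], [6]. Event-triggered laws based on input-to-state stability (ISS) are developed in [3], [4].

Zhu and Chen [1], following [2], proposed a trigger that needs very little information. It reads a clock and the supremum norm of the actuation error, and both are reset at each event. It stabilizes globally even when part of the state is hidden, and its inter-event times converge to a constant, denoted $\mu/2$ in [1, Proposition III.1]. This constant determines the long-run cost of the implementation. Its value in [1] comes from Lyapunov inequalities. How large can it be made by any tuning of the trigger?

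The guarantee in [1] remains valid when updates are made early. It is therefore limited by the worst aperiodic schedule, and alternating between two stabilizing periods may destabilize a loop [7]. To do better, one must exploit the particular sequence of intervals that the trigger generates. This is not straightforward, because the trigger has no memory and the error can be small while the state is not. Other methods use more information. The strategies in [8] read the full state of a linear plant. The law in [9], also for linear plants, adapts the period using past data and does not prescribe its limit. To our knowledge, the largest limiting period of the trigger in [1], [2] has not been determined.

This paper makes three contributions, for ISS loops with constant parameters and Hurwitz linearizations. First, adding a logarithmic term to a conservative trigger raises its limiting period to any value below the first critical period $T^*$ of the linearization. Global stability and a positive inter-event time are preserved. The improvement over all designs that tolerate early updates can be unbounded. Second, on a linear loop, a trigger of this form cannot pass through a period at which the sampled system has an eigenvalue $\pm1$. The same holds for every eigenvalue of modulus one if the trigger must tolerate a sufficiently large measurement error. With this proviso, the bound $T^*$ is sharp for every linearization. Third, a complex crossing can sometimes be passed when measurements are exact, and whether it can depends on the units of the inputs.

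Frozen-parameter Lyapunov functions go back to the theory of slowly varying systems [10], and quadratic forms scheduled by the size of the state appear in saturated control [11]. Our global boundedness argument is the small-gain argument of [2]. The barrier resembles the obstruction to uniting a local and a global controller continuously [12].

Section II states the problem. Section III gives the design and Section IV the upper bounds. Section V contains examples, and Section VI concludes.

**Notations.** The Euclidean norm and its induced norm are written $\|\cdot\|$. The supremum norm of a signal on $[a,b]$ is $\|x_{[a,b]}\|$, and on $[0,\infty)$ it is $\|x\|_\infty$. The spectral radius is $\rho(\cdot)$, and $\ln^+s=\max\{\ln s,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## II. Problem Formulation

Consider the family of sampled loops
$$\dot x=f(x,u,w,d),\qquad u(t)=\kappa(x(t_k),d),\quad t\in[t_k,t_{k+1}),\tag{1}$$
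with $t_0=0$. Here $x\in\mathbb R^n$ is the state, $w$ is a bounded measurable disturbance, and $d$ is a constant in a compact set $\mathbb D$. The functions $f,\kappa$ and their first derivatives in $(x,u,w)$ are continuous, with $f(0,0,0,d)=0$ and $\kappa(0,d)=0$. The feedback may depend on only part of the state.

In terms of the actuation error $\varpi(t)=\kappa(x(t_k),d)-\kappa(x(t),d)$, the loop is
$$\dot x=f(x,\kappa(x,d)+\varpi,w,d).\tag{2}$$
Let $m_k(t)=\|\varpi_{[t_k,t]}\|$, evaluated before the reset when $t=t_{k+1}$. A *profile* is a continuous function $\phi:[0,\infty)\to(0,\infty)$. It defines the trigger
$$t_{k+1}=\inf\{t>t_k:\ t-t_k\ge\phi(c_km_k(t))\}.\tag{3}$$
The unknown gains $c_k\in[1/c,c]$ model errors in measuring the norm, and $c\ge1$ is the *tolerance*. Exact measurement corresponds to $c=1$.

Write $\tau_k=t_{k+1}-t_k$. By continuity,
$$\tau_k=\phi(c_km_k(t_{k+1})).\tag{4}$$
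Thus $\tau_k\to\phi(0)$ along convergent solutions, and we call $\phi(0)$ the *limiting period*.

A profile is *admissible* if, for $w=0$, every $d$ and every sequence of gains, the following hold:

1. all solutions exist on $[0,\infty)$, and $t_k\to\infty$;
2. the origin is globally asymptotically stable.

The objective is to find
$$\bar T(c)=\sup\{\phi(0):\ \phi\text{ is admissible with tolerance }c\}.$$

**Remark II.1.** When the function $U$ of [1] depends only on $\|\varpi\|$, the law of [1, Theorem III.1] is (3) with $c=1$, $\phi=U/(2\gamma)$ and $\phi(0)=\mu/2$. Conversely, every nonincreasing profile arises from $U(s)=s^2/2$ and $\gamma(s)=s^2/(4\phi(s))$. We omit the clause of [1] that postpones an update while the error is identically zero.

Let $A_d,B_d$ be the Jacobians of $f$ in $x,u$ at the origin, let $K_d$ be that of $\kappa$, and put $\bar A_d=A_d+B_dK_d$.

**Assumption II.1.** There exist $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that, for all $d$ and all inputs $\varpi,w$, the solutions of (2) satisfy
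$$\|x(t)\|\le\max\{\beta(\|x(s)\|,t-s),\ \chi(\|\varpi_{[s,t]}\|),\ \chi(\|w\|_\infty)\},\quad t\ge s.\tag{5}$$
Without loss of generality, $\chi(s)\ge s$.

**Assumption II.2.** The matrix $\bar A_d$ is Hurwitz for every $d\in\mathbb D$.

**Remark II.2.** Assumption II.1 is the trajectory form of the ISS hypothesis in [1]. We do not need the growth conditions on the supply functions imposed there. On the other hand, [1] allows time-varying $d$ and does not impose Assumption II.2.

Under a held input, the linearization has the transition matrix
$$\Phi_d(\tau)=I+\tau G_d(\tau),\qquad G_d(\tau)=\int_0^1e^{A_d\tau s}\,ds\,\bar A_d,$$
and the supremum norm of its actuation error is
$$\ell_d(\tau,x)=\max_{0\le t\le\tau}\|K_d(I-\Phi_d(t))x\|.$$
The *first critical period* is
$$T^*=\inf\{\tau>0:\ \max_{d\in\mathbb D}\rho(\Phi_d(\tau))\ge1\}\in(0,\infty].$$
It is positive by Assumption II.2, since $G_d(\tau)\to\bar A_d$ uniformly as $\tau\to0$. The subscript $d$ is dropped when no confusion arises.

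**Lemma II.1.** Let $\mathcal N_d$ be the subspace of those $x$ for which $K_de^{\bar A_dt}x$ is constant in $t$. It is invariant under $e^{\bar A_dt}$, and $\Phi_d(t)=e^{\bar A_dt}$ on it. If $\ell_d(\tau,x)=0$ for some $\tau>0$, then $x\in\mathcal N_d$.

**Proof:** Invariance is immediate. If $x\in\mathcal N$, then $e^{\bar At}x$ solves $\dot y=Ay+BKx$ and hence equals $\Phi(t)x$. If $\ell(\tau,x)=0$, analyticity gives $K\Phi(t)x=Kx$ for all $t$. Then $\Phi(t)x$ solves $\dot y=\bar Ay$, so $x\in\mathcal N$. ∎

## III. Event-Triggered Control Design

### A. Lyapunov Functions for Frozen Periods

We first construct a quadratic form for each period $\sigma$. It decreases over intervals of length close to $\sigma$. It also decreases over longer intervals on which the actuation error is negligible. The second property is what allows for hidden states.

**Lemma III.1.** Suppose Assumption II.2 holds and $0<T<T^*$. There exist symmetric matrices $P_d(\sigma)$, $\sigma\in[0,T]$, and positive constants $p_1,p_2,L,\alpha,\epsilon_1,\epsilon_2$, independent of $d$ and with $\epsilon_2\le1$, such that
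$$p_1I\le P_d(\sigma)\le p_2I,\qquad\|P_d(\sigma)-P_d(\sigma')\|\le L|\sigma-\sigma'|.$$
Moreover,
$$x^{\mathsf T}\big(\Phi_d(\tau)^{\mathsf T}P_d(\sigma)\Phi_d(\tau)-P_d(\sigma)\big)x\le-\alpha\tau\|x\|^2\tag{6}$$
for all $\sigma,\tau\in[0,T]$ and $x$ that satisfy one of the following conditions:

(a) $|\tau-\sigma|\le\epsilon_1$;

(b) $\tau\ge\epsilon_1$ and $\ell_d(\tau,x)\le2\epsilon_2\|x\|$.

**Proof:** Let $H>0$ solve $\bar A^{\mathsf T}H+H\bar A=-I$. With $G=G(\sigma)$, define $P(\sigma)$ by
$$G^{\mathsf T}P+PG+\sigma G^{\mathsf T}PG=-H.\tag{7}$$
For $\sigma>0$ this equation is $\Phi(\sigma)^{\mathsf T}P\Phi(\sigma)-P=-\sigma H$, and $\rho(\Phi(\sigma))<1$. For $\sigma=0$ it is the Lyapunov equation of $\bar A$. Its unique solution is therefore
$$P(\sigma)=\sigma\sum_{j\ge0}(\Phi(\sigma)^j)^{\mathsf T}H\Phi(\sigma)^j\quad(\sigma>0),\qquad P(0)=\int_0^\infty e^{\bar A^{\mathsf T}t}He^{\bar At}dt.\tag{8}$$
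The linear operator on the left of (7) is invertible on the compact set $\mathbb D\times[0,T]$. It is continuous there, together with its derivative in $\sigma$. Hence $P$ is continuous, and $p_1,p_2,L$ exist.

The left side of (6) equals $\tau x^{\mathsf T}Qx$, where
$$Q=G(\tau)^{\mathsf T}P(\sigma)+P(\sigma)G(\tau)+\tau G(\tau)^{\mathsf T}P(\sigma)G(\tau).$$
Since $Q=-H$ when $\tau=\sigma$, uniform continuity gives $\epsilon_1$ and proves case (a).

Next, let $\tau>0$ and $0\ne x\in\mathcal N$. By Lemma II.1 and (8), the quantity $x^{\mathsf T}P(\sigma)x$ is a positive multiple of a sum, or an integral, of terms $(e^{\bar At}x)^{\mathsf T}H(e^{\bar At}x)$. Each term decreases strictly when $x$ is replaced by $\Phi(\tau)x=e^{\bar A\tau}x$. Thus $x^{\mathsf T}Qx<0$.

Now let $(d,\sigma,\tau,x)$ range over the compact set
$$\mathbb D\times[0,T]\times[\epsilon_1,T]\times\{\|x\|=1\}.$$
On the zero set of $\ell_d(\tau,x)$ we have $x^{\mathsf T}Qx<-\alpha'$ for some $\alpha'>0$. The compact subset on which $x^{\mathsf T}Qx\ge-\alpha'$ misses this zero set, so $\ell_d>2\epsilon_2$ there for some $\epsilon_2\in(0,1]$. This proves case (b), after decreasing $\alpha$ if necessary. ∎

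### B. A Logarithmic Trigger

Choose a continuous nondecreasing function $\Psi\ge1$ such that
$$\Big\|\frac{\partial\kappa}{\partial x}(x,d)\,f(x,\kappa(x,d)+\varpi,w,d)\Big\|\le\Psi(R)$$
whenever $\|x\|,\|\varpi\|,\|w\|\le R$ and $d\in\mathbb D$. For $\delta,s_0>0$, define
$$\phi(s)=\min\Big\{T,\ \phi_0(s)+\delta\ln^+\frac{s_0}{s}\Big\},\qquad\phi_0(s)=\min\Big\{\delta,\ \frac{s_0}{2\Psi(2\chi(cs))}\Big\},\tag{9}$$
with $\phi(0)=T$. This profile is nonincreasing and equals $T$ on $[0,s_0e^{-T/\delta}]$.

**Theorem III.1.** Suppose Assumptions II.1 and II.2 hold. For every $T\in(0,T^*)$ and $c\ge1$, there exist $\delta,s_0>0$ such that the system (1), (3), (9) has the following properties for all $d$ and all gains $c_k\in[1/c,c]$.

1. Every solution exists on $[0,\infty)$ and satisfies $\|x\|_\infty\le R$ and $\phi(cR)\le\tau_k\le T$, where
$$R=\max\{\beta(\|x(0)\|,0),\ \chi(cs_0),\ \chi(\|w\|_\infty)\}.$$
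2. There exist $\lambda,C,\bar w>0$, and for each $R_0>0$ a constant $C_{R_0}$, such that $\|x(0)\|\le R_0$ and $\|w\|_\infty\le\bar w$ imply
$$\|x(t)\|\le C_{R_0}e^{-\lambda t}\|x(0)\|+C\|w\|_\infty,$$
and $\tau_k=T$ for all sufficiently large $k$.

In particular, $\bar T(c)\ge T^*$ for every $c\ge1$.

**Proof:** There are four steps. The first two give a local estimate whose constants do not depend on $s_0$. The last two choose $s_0$ so that solutions enter the region where this estimate applies.

*Step 1: every interval near the origin satisfies (6).* Take the constants of Lemma III.1, and $M$ and $r=r(\eta)$ from Lemma A.1 in the Appendix. Choose $\eta\in(0,1]$ and $\delta>0$ with
$$M\eta\le\epsilon_2,\qquad\delta\ln(cM)\le\epsilon_1,\qquad\delta\big(1+\ln(c/\epsilon_2)\big)\le\epsilon_1.\tag{10}$$
Both will be decreased once more in Step 2. Put $\psi(s)=\min\{T,\delta\ln^+(s_0/s)\}$, with $\psi(0)=T$. This function is nonincreasing, and
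$$\psi\le\phi\le\psi+\delta,\qquad|\psi(s)-\psi(s')|\le\delta|\ln(s/s')|\quad(s,s'>0).\tag{11}$$

Consider an event at which $x=x(t_k)$ satisfies $0<\|x\|\le r$ and $\|w\|_\infty\le\eta\|x\|$. Write $\tau=\tau_k$, $m=m_k(t_{k+1})$ and $\sigma=\psi(\|x\|)$. Since $m\le M\|x\|$, relations (4), (10) and (11) give
$$\tau\ge\psi(cM\|x\|)\ge\sigma-\epsilon_1.$$
If $m\ge\epsilon_2\|x\|$, they also give
$$\tau\le\psi(\epsilon_2\|x\|/c)+\delta\le\sigma+\epsilon_1.$$
Therefore either $|\tau-\sigma|\le\epsilon_1$, or else $\tau>\epsilon_1$ and $m<\epsilon_2\|x\|$. In the latter case, Lemma A.1 yields
$$\ell(\tau,x)\le m+M\eta\|x\|\le2\epsilon_2\|x\|.$$
So (6) holds in both cases.

*Step 2: a local estimate.* Define
$$W(x)=x^{\mathsf T}P(\psi(\|x\|))\,x,\qquad p_1\|x\|^2\le W(x)\le p_2\|x\|^2.$$
For the event of Step 1, let $x^+=x(t_{k+1})$. Lemma A.1 gives $\|x^+-\Phi(\tau)x\|\le M\eta\tau\|x\|$. Hence, by (6),
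$$(x^+)^{\mathsf T}P(\sigma)x^+\le W(x)-(\alpha-C_1\eta)\tau\|x\|^2,$$
where $C_1$ is independent of $\eta,\delta,s_0$.

It remains to account for the change of $\sigma$. Let $q=\|x^+\|/\|x\|$, so that $|q-1|\le M\tau$. We use the inequality $q|\ln q|\le\max\{1,q\}|q-1|$, interpreted by continuity at $q=0$. Together with (11), it gives
$$|W(x^+)-(x^+)^{\mathsf T}P(\sigma)x^+|\le L\delta q^2|\ln q|\,\|x\|^2\le L\delta M(1+MT)^2\tau\|x\|^2.$$
Decrease $\eta$ and $\delta$ so that $C_1\eta+L\delta M(1+MT)^2\le\alpha/2$. With $\lambda=\alpha/(4p_2)$, we obtain
$$W(x^+)\le W(x)-\tfrac\alpha2\tau\|x\|^2\le e^{-2\lambda\tau}W(x).$$

If instead $\eta\|x\|\le\|w\|_\infty\le r$ and $\|x\|\le r$, Lemma A.1 gives $\|x^+\|\le M(1+1/\eta)\|w\|_\infty$. Consequently, whenever $\|x\|,\|w\|_\infty\le r$,
$$W(x^+)\le\max\{e^{-2\lambda\tau}W(x),\ C_2\|w\|_\infty^2\}$$
for a constant $C_2$.

Choose $r_1\in(0,r]$ with $\max\{p_2,C_2\}r_1^2\le p_1r^2$. If $\|x(t_j)\|,\|w\|_\infty\le r_1$, induction shows that all later samples remain in the ball of radius $r$. Applying Lemma A.1 between events, we find
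$$\|x(t)\|+\|\varpi(t)\|\le C\big(e^{-\lambda(t-t_j)}\|x(t_j)\|+\|w\|_\infty\big),\quad t\ge t_j,\tag{12}$$
on the domain of the solution. The constants $r_1,C,\lambda$ are independent of $s_0$.

*Step 3: boundedness and inter-event times.* Fix $s_0$ with $\chi(cs_0)\le r_1$. Let $t\in[t_k,t_{k+1}]$ lie in the domain of the solution, and write $m=m_k(t)$. We claim that
$$\chi(m)\le\max\{\chi(cs_0),\ \tfrac12\|x_{[t_k,t]}\|,\ \tfrac12\|w\|_\infty\}.\tag{13}$$
Otherwise $m>cs_0$, and each of $\|x_{[t_k,t]}\|$, $\|w\|_\infty$ and $m$ is at most $2\chi(m)$. Then $\|\dot\varpi\|\le\Psi(2\chi(m))$ almost everywhere on $[t_k,t]$. Also,
$$t-t_k\le\phi(c_km)\le\phi(m/c)\le\phi_0(m/c).$$
It follows that $m\le\phi_0(m/c)\Psi(2\chi(m))\le s_0/2$, a contradiction.

Substituting (13) into (5) gives $\|x_{[0,t]}\|\le\max\{R,\tfrac12\|x_{[0,t]}\|\}$. Thus $\|x\|\le R$, and then $\|\varpi\|\le R$ by (13). By (4), $\tau_k\ge\phi(cR)>0$. Neither finite escape nor accumulation of events can occur, which proves the first assertion.

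*Step 4: convergence.* Choose $\bar w>0$ with
$$\chi(\bar w)\le r_1,\qquad cC\bar w<s_0e^{-T/\delta}.$$
Let $\|x(0)\|\le R_0$ and $\|w\|_\infty\le\bar w$. Put $\bar R=\max\{\beta(R_0,0),r_1\}$, and choose $\bar t$ with $\beta(\bar R,\bar t)\le r_1$.

Suppose $\|x\|\le R'\le\bar R$ on $[s,\infty)$. Since $\tau_k\le T$, inequality (13) gives $\chi(\|\varpi(t)\|)\le\max\{r_1,R'/2\}$ for $t\ge s+T$. Then (5) gives
$$\|x(t)\|\le\max\{r_1,R'/2\},\quad t\ge s+T+\bar t.$$
Repeating this finitely many times produces an event $t_j$, bounded in terms of $R_0$, at which $\|x(t_j)\|\le r_1$.

If $\|x(0)\|\le r_1$, apply (12) with $j=0$. Otherwise use $\|x\|\le\bar R\le(\bar R/r_1)\|x(0)\|$ on $[0,t_j]$ and (12) afterwards. This proves the decay estimate. Finally, (12) and the choice of $\bar w$ give $c\,m_k(t_{k+1})\le s_0e^{-T/\delta}$ for all large $k$. Hence $\tau_k=T$ for those $k$. ∎

**Remark III.1.** The function $W$ uses the full state, but the trigger never evaluates it. The logarithm ensures that changing the measured error by a bounded factor changes the interval only slightly. The price is that the full period may be reached only at small errors, since $\delta$ can be small when $T$ is close to $T^*$. The theorem optimizes the long-run period and not the transient number of updates.

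## IV. Upper Bounds on the Limiting Period

Throughout this section $w=0$. Periods longer than $T^*$ may again stabilize the linearization, and for a single linear loop any such period is an admissible constant profile. A nonlinear loop, however, may force the profile to take small values. The next theorem shows that the profile then cannot reach the longer periods.

Suppose the loop is linear for some $d_*\in\mathbb D$, and that $\Phi_{d_*}(\tau_*)$ has an eigenvalue $\omega$ with $|\omega|=1$, where $\tau_*>0$. Let $v$ be an eigenvector, chosen real if $\omega$ is real. Set $\mathcal E=\{v,-v\}$ in the real case, and $\mathcal E=\{\operatorname{Re}(e^{i\theta}v):\theta\in\mathbb R\}$ otherwise. Define
$$c_*=\left(\frac{\max_{x\in\mathcal E}\ell_{d_*}(\tau_*,x)}{\min_{x\in\mathcal E}\ell_{d_*}(\tau_*,x)}\right)^{1/2}.\tag{14}$$

**Theorem IV.1.** In this setting, suppose Assumption II.2 holds. Then $c_*$ is finite, and $c_*=1$ if $\omega=\pm1$. If $c\ge c_*$, no admissible profile, monotone or not, satisfies both $\phi(0)>\tau_*$ and $\phi(s)\le\tau_*$ for some $s$.

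**Proof:** The set $\mathcal E$ is compact, does not contain $0$, and is invariant under $\Phi(\tau_*)$. If $\ell(\tau_*,x)=0$ for some $x\in\mathcal E$, Lemma II.1 gives $\Phi(\tau_*)^jx=e^{\bar Aj\tau_*}x\to0$, which is impossible. So $c_*$ is finite. It equals one in the real case because $\ell$ is even in $x$.

Given a profile as in the statement, let $s_*=\min\{s:\phi(s)\le\tau_*\}$. Then
$$s_*>0,\qquad\phi(s_*)=\tau_*,\qquad\phi\ge\tau_*\ \text{ on }[0,s_*].$$
Rescale $\mathcal E$ so that the product of the maximum and the minimum in (14) is $s_*^2$.

Suppose $x(t_k)\in\mathcal E$, and take $c_k=s_*/\ell(\tau_*,x(t_k))$. This gain lies in $[1/c_*,c_*]$. For $t<t_k+\tau_*$, we have $c_km_k(t)\le s_*$, and so
$$\phi(c_km_k(t))\ge\tau_*>t-t_k.$$
At $t=t_k+\tau_*$, the condition in (3) holds with equality. Hence $\tau_k=\tau_*$ and $x(t_{k+1})\in\mathcal E$. By induction, a solution starting in $\mathcal E$ lies in $\mathcal E$ at every event and does not converge. ∎

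**Corollary IV.1.** Suppose Assumptions II.1 and II.2 hold and $T^*<\infty$. Then
$$\bar T(c)=T^*$$
in each of the following cases.

1. We have $\max_d\rho(\Phi_d(\tau))>1$ for every $\tau>T^*$, and $c\ge1$ is arbitrary.
2. Some $d_*$ gives a linear loop with $\rho(\Phi_{d_*}(T^*))=1$, and $c\ge c_*$ for one of its critical eigenvalues. In addition, for some $d$ and $x(0)$, the solution with $u\equiv\kappa(x(0),d)$ escapes to infinity by time $T^*$.

**Proof:** Theorem III.1 gives $\bar T(c)\ge T^*$. Suppose $\phi(0)=T>T^*$.

In the first case, choose $d$ with $\Phi=\Phi_d(T)$ satisfying $\rho(\Phi)>1$, and take $c_k=1$. By (4) and Lemma A.1,
$$x(t_{k+1})=\Phi x(t_k)+o(\|x(t_k)\|).$$
Choose $\varrho\in(1,\rho(\Phi))$ different from the modulus of every eigenvalue. Splitting the spectrum at $\varrho$ gives a symmetric matrix $S$ with a positive eigenvalue and $\Phi^{\mathsf T}S\Phi-\varrho^2S>0$. Near the origin, a positive value of $x^{\mathsf T}Sx$ grows by a factor of at least $\varrho^2$ at each event. The origin is therefore unstable.

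In the second case, an admissible profile must take a value at most $T^*$, since otherwise no event precedes the escape. Theorem IV.1 then applies with $\tau_*=T^*$. ∎

The second case occurs for every linearization, already with a cubic nonlinearity. The proof is in the Appendix.

**Proposition IV.1.** Let $A+BK$ be Hurwitz and $T^*<\infty$. Choose $u_0$ such that $b=Bu_0$ is a unit vector. The family
$$\dot x=Ax+B\big(u+d\,(b^{\mathsf T}x)^3u_0\big),\qquad\kappa(x,d)=Kx-d\,(b^{\mathsf T}x)^3u_0,\quad d\in[0,1],\tag{15}$$
satisfies Assumptions II.1 and II.2, and all its members have the linearization $(A,B,K)$. It has $\bar T(c)=T^*$ for every $c\ge c_*$.

**Remark IV.1.** Consider a single scalar loop that satisfies Assumption II.1, with $A=a>0$ and $BK=-g<-a$. The function $\Phi(\tau)=1-(g-a)(e^{a\tau}-1)/a$ is decreasing, so the first case of Corollary IV.1 gives
$$\bar T(c)=\frac1a\ln\frac{g+a}{g-a}>\frac2g.$$
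For $B=1$, the tuning in the proof of [1, Theorem IV.1] has $\mu/2\le1/(4g+12)$.

## V. Examples

**Example V.1** (An unbounded improvement). Say that a profile *tolerates early updates* if the origin remains stable whenever updates occur earlier than (3) prescribes. This is the property stated for the design of [1] in its Remark III.4. Consider any loop satisfying Assumption II.1 whose linearization is
$$\dot x_1=-\tfrac1{10}x_1+u_1,\qquad\dot x_2=-x_2+u_2,\qquad\dot x_3=-2x_3+2u_2,$$
$$Kx=\big(\tfrac12(x_3-x_2),\ x_1\big).$$
The continuous-time loop gain is $s/[2(s+0.1)(s+1)(s+2)]$. Its modulus is at most $1/4$ for $\operatorname{Re}s\ge0$, so $\bar A$ is Hurwitz.

With $a=e^{-\tau/10}$ and $b=e^{-\tau}$, the sampled loop gain is
$$\frac{5(1-a)}{z-a}\cdot\frac{b(1-b)(z-1)}{(z-b)(z-b^2)}.$$
For $|z|\ge1$ we have $|z-1|\le2|z-a|$, and also $5(1-a)\le\tau/2$. The modulus is thus at most $\tau b/(1-b^2)=\tau/(2\sinh\tau)\le1/2$. Hence $T^*=\infty$, and Theorem III.1 attains every limiting period.

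On the other hand, $\Phi(\tau)$ has a limit $\Phi(\infty)$. The product $\Phi(\infty)\Phi(\ln2)$ preserves the plane of points $(q,p,p)$ and acts on it by
$$(q,p)\mapsto\big(\tfrac54(q-p),\ 2^{-1/10}q\big).$$
Its determinant is $\tfrac54\,2^{-1/10}>1$. Therefore $\rho(\Phi(\tau_0)\Phi(\ln2))>1$ for some finite $\tau_0>\ln2$. If $\phi(0)>\tau_0$, the schedule alternating between $\ln2$ and $\tau_0$ consists of early updates near the origin, and it is destabilizing. Every profile that tolerates early updates thus has $\phi(0)\le\tau_0$.

**Example V.2** (Stabilizing periods that cannot be reached). Let $\dot x_1=x_2$, $\dot x_2=-x_1+u$ and $Kx=-x_2$. The characteristic polynomial of $\Phi(\tau)$ is
$$z^2-(2\cos\tau-\sin\tau)z+1-\sin\tau.$$
It is Schur exactly for $\tau\in(2\pi j,2\pi j+\pi/2)$, $j=0,1,\dots$. At $T^*=\pi/2$ its roots are $0$ and $-1$, so $c_*=1$. For the associated family (15), arbitrarily long periods are locally exponentially stabilizing. Nevertheless, $\bar T(c)=\pi/2$ for every $c\ge1$.

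**Example V.3** (Passing a complex crossing). This example shows that the condition $c\ge c_*$ cannot be removed from Theorem IV.1. Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\dot z=az+J^{-1}u,\qquad\kappa(z)=-J(apz),\qquad a=-\varepsilon-i,\quad p=\tfrac{1+i}2.$$
Here $\varepsilon>0$, and the real matrix $J=\operatorname{diag}(\sqrt{1+\nu},\sqrt{1-\nu})$, $0\le\nu<1$, sets the units of the two inputs. We have $\operatorname{Re}\bar A=-(1+\varepsilon)/2<0$ and, independently of $\nu$,
$$\Phi(\tau)=p+(1-p)e^{a\tau},\qquad1-|\Phi(\tau)|^2=e^{-\varepsilon\tau}(\sinh\varepsilon\tau+\sin\tau).$$
The last factor is positive on $(0,\pi]$ and at $2\pi$, strictly convex on $[\pi,2\pi]$, and increasing in $\varepsilon$. Hence there is an $\varepsilon_*>0$ at which its minimum on $[\pi,2\pi]$ is zero, attained at a single point $\tau_*$. For $\varepsilon<\varepsilon_*$, there is a window of destabilizing periods inside $(\pi,2\pi)$.

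Take $c=1$ and $\phi(s)=2\pi/(1+s)$. If $\nu=0$ and $\varepsilon<\varepsilon_*$, then $\ell$ is rotation invariant, so $c_*=1$ and this profile is not admissible. We show that it is admissible for suitable $\nu>0$ and $\varepsilon<\varepsilon_*$.

First let $\varepsilon=\varepsilon_*$ and $\omega=\Phi(\tau_*)$. Since $|\omega-p|<1/\sqrt2$, we have $\omega\notin\{\pm1,\pm i\}$. Put $g(t)=ap(1-p)(1-e^{at})$. For $|z|=1$,
$$\ell(\tau_*,z)^2=\max_{0\le t\le\tau_*}\{|g(t)|^2+\nu\operatorname{Re}(g(t)^2z^2)\}.$$

The function $|g|$ has a unique maximizer $t_*$. Indeed, for $t>\pi$ we have $|1-e^{at}|<1+e^{-\varepsilon\pi}=|1-e^{a\pi}|$. On $(0,\pi)$, the derivative of $|g|^2$ has the sign of
$$y(t)=\sin t+\varepsilon\cos t-\varepsilon e^{-\varepsilon t}.$$
Since $y(0)=0$ and $y''+y<0$, the function $y'\sin t-y\cos t$ is negative there. So $y/\sin t$ is strictly decreasing, which proves uniqueness. Consequently, uniformly on $|z|=1$,
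$$\ell(\tau_*,z)^2=|g(t_*)|^2+\nu\operatorname{Re}(g(t_*)^2z^2)+o(\nu)\quad\text{as }\nu\to0.$$
The points $z^2,\omega^2z^2,\omega^4z^2$ are distinct points of a circle and so are not collinear. By compactness and homogeneity, we can fix a small $\nu>0$ such that $\ell(\tau_*,\cdot)$ is nonconstant on every triple $z,\omega z,\omega^2z$ with $z\ne0$.

The inter-event time $\tau(z)$ is the unique root of the strictly increasing function $t-\phi(\ell(t,z))$. The map $F(z)=\Phi(\tau(z))z$ is therefore continuous in $(z,\varepsilon)$. At $\varepsilon_*$ we have $|F(z)|\le|z|$, and for $z\ne0$ equality forces $\ell(\tau_*,z)=\phi^{-1}(\tau_*)$. By the choice of $\nu$, equality cannot occur three times in succession. Thus $|F^3(z)|<|z|$ for all $z\ne0$.

Now $\tau(z)\to2\pi$ as $z\to0$, and $\tau(z)\to0$ as $|z|\to\infty$, locally uniformly in $\varepsilon$. Hence there is a compact annulus $\mathcal A$ such that, for all $\varepsilon$ near $\varepsilon_*$, we have $|F(z)|<|z|$ at every nonzero $z$ outside the interior of $\mathcal A$. By continuity, $|F^3(z)|<|z|$ on $\mathcal A$ for $\varepsilon$ sufficiently near $\varepsilon_*$. Fix such an $\varepsilon<\varepsilon_*$.

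Follow an orbit, taking three steps from points of $\mathcal A$ and one step otherwise. The modulus decreases, by a uniform factor on each compact set not containing $0$, so it tends to zero. The states in between are bounded by a fixed multiple of the retained ones, and (4) gives a positive inter-event time. The profile is therefore admissible, although it passes through the entire destabilizing window.

## VI. Conclusion

For ISS loops with constant parameters and Hurwitz linearizations, a trigger that reads only a clock and the supremum norm of the actuation error can attain every limiting period below the first critical period of the linearization. Under either hypothesis of Corollary IV.1, it can attain no period above it. At a complex crossing with exact measurements, the sampled transition matrices alone do not decide whether the crossing can be passed. The value of $\bar T(c)$ for $c<c_*$, the attainability of the endpoint $T^*$, and the extension to time-varying parameters are not settled here.

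## Appendix

**Lemma A.1.** Fix $T>0$. There is an $M\ge1$, and for every $\eta\in(0,1]$ an $r>0$, such that the following holds for all $d$. If $\|x_0\|,\|w\|_\infty\le r$, the solution from $x_0$ with $u\equiv\kappa(x_0,d)$ exists on $[0,T]$ and satisfies
$$\|x(t)\|+\|\varpi(t)\|\le M(\|x_0\|+\|w\|_\infty).$$
If also $\|w\|_\infty\le\eta\|x_0\|$, then on $[0,T]$,
$$\|x(t)-x_0\|\le Mt\|x_0\|,\qquad\|\varpi(t)\|\le M\|x_0\|,$$
$$\|x(t)-\Phi(t)x_0\|\le M\eta t\|x_0\|,\qquad\|\varpi(t)-K(I-\Phi(t))x_0\|\le M\eta\|x_0\|.$$

**Proof:** On a fixed neighborhood of the origin, $f$ and $\kappa$ are Lipschitz uniformly in $d$. For small $r$, Gronwall's inequality gives existence and the first three bounds, with constants independent of $\eta$. When $\|w\|_\infty\le\eta\|x_0\|$, the Taylor remainders of $f$ and $\kappa$ along the solution are $o(\|x_0\|)$, uniformly in $d$. Decrease $r$ until they are at most $\eta\|x_0\|$. Then $\dot x=Ax+BKx_0+e$, where $\|e\|\le C_0\eta\|x_0\|$ and $C_0$ is independent of $\eta$. Variation of constants gives the fourth bound, and the expansion of $\kappa$ gives the fifth. ∎

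**Proof of Proposition IV.1:** We have $B\ne0$, since otherwise $\Phi(\tau)=e^{\bar A\tau}$ and $T^*=\infty$. So $u_0$ exists. For every $d$, equation (2) is $\dot x=\bar Ax+B\varpi$, which gives both assumptions. The member $d=0$ is linear. It remains to produce an escape for $d=1$.

Choose $\xi$ with $b^{\mathsf T}\bar A\xi=1$, and start at $x_0=N\xi$ with $N>0$. Put $\zeta=x-x_0$, $y=b^{\mathsf T}\zeta$ and $y_0=b^{\mathsf T}x_0$. Under the held input,
$$\dot\zeta=A\zeta+N\bar A\xi+b\big[(y_0+y)^3-y_0^3\big].$$
Initially $y=0$ and $\dot y=N>0$. The equation for $\zeta-by$ contains no cubic term. As long as $y$ is increasing and $t\le1$, Gronwall's inequality therefore gives
$$\|\zeta-by\|\le C_3t(N+y),$$
with $C_3$ independent of $N$.

Choose $\hat t\in(0,\min\{1,T^*\}]$ with $\|A\|C_3\hat t\le1/2$. Since $(y_0+y)^3-y_0^3\ge y^3/4$ for $y\ge0$, we obtain, for $t\le\hat t$ and all large $N$,
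$$\dot y\ge\frac N2-\Big(\|A\|+\frac12\Big)y+\frac{y^3}4\ge\frac N4+\frac{y^3}8.$$
Thus $y$ continues to increase. Since $\int_0^\infty(N/4+y^3/8)^{-1}dy<\hat t$ for large $N$, the solution escapes before $\hat t$. The second case of Corollary IV.1 applies. ∎
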